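# A SHARP LOWER BOUND FOR ESTIMATING QUANTILES AT THE ROOT OF A REGRESSION FUNCTION UNDER LOGARITHMIC CONTROL COST

Claude

*Autonomous unpublished manuscript*

We determine how accurately a quantile of the response at the root of a regression function can be estimated while the system is kept under sequential control. The model is nonparametric and smooth, the regression function lies between two lines of positive slope through its root, and the errors have all moments. Cost and risk are measured in the local minimax sense. If a sequential design has cost $(R+o(1))\sigma^2\log n$, then no estimator can keep its mean squared error below $(V/n)(1+\Delta/\log n)$ for all large $n$ with $\Delta<(1-\sqrt{1-1/R})^2$. Here $\sigma^2$ is the response variance at the root and $V$ is the efficient variance. For every $R\ge1$ the bound is attained by a corrected sample quantile and an ordinary Robbins–Monro process whose gain is at least the reciprocal of the slope.

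*Key words and phrases.* Conditional quantile, Robbins–Monro process, control cost, second-order efficiency, deficiency, van Trees inequality.

## 1. Introduction.

A system run at the setting $x\in\mathbb R$ gives a response with distribution function (d.f.) $F(\cdot|x)$, density $f(\cdot|x)$ and mean $m(x)$. The desired setting is the root $\theta$ of $m$. A *design* is a rule, possibly randomized, that chooses each setting $X_n$ from the earlier settings and responses. The response $Y_n$ is then drawn from $F(\cdot|X_n)$. The basic example is the Robbins–Monro (RM) (1951) process

$$X_{n+1}=X_n-cY_n/n,\qquad c>0. \tag{1}$$

Mukerjee (1992) posed the problem of estimating the $p$-quantile $\xi$ of $F(\cdot|\theta)$, $0<p<1$, without interrupting the control. He proved asymptotic normality, with norming $k^{1/2}$, for the sample quantile of the last $k$ responses of (1), where $k=o(n/\log\log n)$ is not too small. He noted that this falls just short of the norming for $n$ observations taken at $\theta$. We ask how far the result can be improved if both the estimator and the design may be changed but the quality of the control must be preserved.

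We measure that quality by the cost $Q_n=\sum_{i\le n}m^2(X_i)$. Put $\alpha=m'(\theta)$ and $a=c\alpha$, and let $\sigma^2$ be the variance of $F(\cdot|\theta)$. By the work of Lai and Robbins (1979), the cost of (1) grows like $\sigma^2a^2(2a-1)^{-1}\log n$ when $a>1/2$. It is least at $a=1$. Logarithmic lower bounds for the cost in linear models appear in Lai and Robbins (1982) and Keskin and Zeevi (2014). Lai and Robbins (1981) showed that such designs permit estimation of the slope at the rate $(\log n)^{-1/2}$.

For the root itself, first-order efficiency can be reached by least squares after an RM experiment [Frees and Ruppert (1990)] or by averaging [Polyak and Juditsky (1992)]. Yu, Banerjee and Ritov (2025) give another efficient procedure and a convolution theorem. For bandits, Simchi-Levi and Wang (2023) and Ma, Cai and Wei (2026) find the order of the tradeoff between cost and precision. In our problem logarithmic cost is compatible with first-order efficiency, and the conflict appears in the second term of the risk. We know of no earlier determination of this tradeoff.

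Write $f(\xi)=f(\xi|\theta)$ and define

$$\lambda=-\frac{F_x(\xi|\theta)}{\alpha f(\xi)},\qquad \psi(y)=\frac{p-I(y\le\xi)}{f(\xi)},\qquad \phi(y)=\psi(y)-\lambda y,\qquad V=\int\phi^2(y)f(y|\theta)\,dy .$$

Thus $\lambda$ is the rate at which the conditional quantile moves with the conditional mean. Let $\hat F_n$ and $\hat\xi_n$ be the empirical d.f. and the $[np]$th order statistic of $Y_1,\dots,Y_n$. With bars denoting averages, put

$$\hat f_k=k^{1/2}\{\hat F_k(\hat\xi_k+k^{-1/2})-\hat F_k(\hat\xi_k)\},\qquad 
\tilde\lambda_k=-\frac{\sum_{i\le k}(X_i-\bar X_k)I(Y_i\le\hat\xi_k)}{\hat f_k\sum_{i\le k}(X_i-\bar X_k)Y_i}.$$

Set $\tilde\lambda_k=0$ if its denominator vanishes, and let $\hat\lambda_k$ be the point of $[-\log k,\log k]$ nearest to $\tilde\lambda_k$. Our estimator is

$$T_n^*=\hat\xi_n-\hat\lambda_k\bar Y_n,\qquad k=\lceil n\exp(-\sqrt{\log n})\rceil. \tag{2}$$

Three effects govern the problem.

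1. Only observations away from $\theta$ carry information about $\lambda$, and this information is at most proportional to $Q_n$.
2. An error in $\lambda$ reaches the estimate of $\xi$ multiplied by $\bar Y_n$.
3. A design can hold $\bar Y_n$ close to zero by overcorrecting past deviations, but this raises $Q_n$.

Under conditions A1–A4 below, we find the exact local minimax balance of these effects over all designs of logarithmic cost and all estimators. It is attained by (1) and (2) whenever $a\ge1$. In particular, every gain with $a>1$, although too large for estimating $\theta$ by $X_n$, is optimal at its own cost level for estimating $\xi$.

## 2. Main results and proofs.

Fix a model $f_0(y|x)$, whose characteristics carry the subscript 0. We impose the following conditions.

**A1.** $K_0^{-1}(x-\theta_0)^2\le(x-\theta_0)m_0(x)\le K_0(x-\theta_0)^2$ for all $x$ and some $K_0$.

**A2.** $\sup_x\int|y-m_0(x)|^qf_0(y|x)\,dy<\infty$ for every $q\ge1$.

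**A3.** For $x$ near $\theta_0$, $f_0(y|x)$ is twice continuously differentiable in $x$, and $f_0+|\partial_xf_0|+|\partial_x^2f_0|\le\bar f(y)$, where $\int(1+y^2)\bar f(y)\,dy<\infty$.

**A4.** $f_0(y|x)$ is positive and continuously differentiable in $(x,y)$ near $(\theta_0,\xi_0)$.

These conditions imply $\alpha_0>0$, $\sigma_0>0$ and $V_0>0$. For $g\in C^2(\mathbb R^2)$, let $\|g\|$ be the largest supremum norm of $g$ and its partial derivatives of orders one and two. The models near $f_0$ are

$$f_g(y|x)=f_0(y|x)e^{g(x,y)}\Big/\int f_0(z|x)e^{g(x,z)}\,dz$$

with $\|g\|$ small. Unsubscripted symbols such as $m,\theta,\xi,V$ and $E$ refer to $f_g$. For numbers $s_n(g)$, write

$$\operatorname{LS}s_n=\lim_{\delta\downarrow0}\,\limsup_{n\to\infty}\,\sup_{\|g\|\le\delta}s_n(g).$$

Let $\mathscr F_n$ be generated by $X_1,Y_1,\dots,X_n,Y_n,X_{n+1}$. An estimator is a sequence $T=\{T_n\}$ with $T_n$ measurable with respect to $\mathscr F_n$. Designs and estimators may depend on $f_0$ but not on $g$. The *cost constant* and the *deficiency constant* are

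$$R=\operatorname{LS}\frac{EQ_n}{\sigma^2\log n},\qquad 
\Delta(T)=\operatorname{LS}\,(\log n)\left\{\frac{nE(T_n-\xi)^2}{V}-1\right\}.$$

**THEOREM 1.** *Under* A1–A4, *every design has $R\ge1$. If $R<\infty$, then every estimator satisfies*

$$\Delta(T)\ge\left(1-\sqrt{1-1/R}\right)^2. \tag{3}$$

**THEOREM 2.** *Assume* A1–A4, *and use the design* (1) *with constant $X_1$ and $a_0=c\alpha_0>1/2$. For some $\delta>0$, uniformly in $\|g\|\le\delta$,*

$$\frac{EQ_n}{\sigma^2\log n}\to\frac{a^2}{2a-1},\qquad 
E(T_n^*-\xi)^2=\frac Vn\left\{1+\frac{1+o(1)}{a^2\log n}\right\}. \tag{4}$$

*Hence equality holds in* (3) *when $a_0\ge1$. For every $a_0>1/2$, all estimators based on this design have $\Delta(T)\ge a_0^{-2}$, even if $\limsup$ is replaced by $\liminf$ in the definition of $\Delta(T)$.*

Throughout, $K$ denotes a constant that may change from line to line, and all bounds are uniform for $\|g\|$ sufficiently small. Let

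$$d_i=X_i-\theta,\qquad \varepsilon_i=Y_i-m(X_i),\qquad S_n=\sum_{i\le n}Y_i,\qquad Z_n=n^{-1/2}S_n,$$

$$\phi_i=\phi(Y_i)-\int\phi(y)f(y|X_i)\,dy,\qquad \bar\psi_n=n^{-1}\sum_{i\le n}\psi(Y_i).$$

We write $U_n=O_*(r_n)$ if the $L^q$ norm $\|U_n\|_q$ is $O(r_n)$ for every finite $q$.

Two known inequalities will be used. If $q\ge2$, $U,U'\in L^q$ and $E(U'|U)=0$, then [Rio (2009)]

$$\|U+U'\|_q^2\le\|U\|_q^2+(q-1)\|U'\|_q^2. \tag{5}$$

Thus a martingale with differences $O_*(r_i)$ is $O_*((\sum r_i^2)^{1/2})$. Next, consider a sum of martingale differences bounded by 1. The probability that its modulus is at least $s$ while the conditional variances add up to at most $v$ is at most $2\exp\{-s^2/(2s+2v)\}$ [Freedman (1975)].

**LEMMA 1.** (i) *The models $f_g$ satisfy* A1 *and* A2 *with uniform constants, and $\sup_x|m(x)-m_0(x)|\le K\|g\|$. The quantities $\theta,\xi,\alpha,\sigma,f(\xi),\lambda,V$ are Lipschitz functions of $g$.*

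(ii) *For all $x$ and $y$, $|m(x)-\alpha(x-\theta)|\le K(x-\theta)^2$ and*

$$|F(y|x)-p-f(\xi)\{y-\xi-\lambda m(x)\}|\le K\{(y-\xi)^2+(x-\theta)^2\}.$$

*In particular, $\phi(Y_i)=\phi_i+O(d_i^2)$.*

(iii) *Let $s$ and $t$ each be the sum of a function bounded by 1 and a 1-Lipschitz function. Then $C(x)=\operatorname{Cov}(s(Y),t(Y)|x)$ satisfies $|C(x)|\le K$ and $|C(x)-C(x')|\le K|x-x'|$ for all $x$ and all $x'$ in a fixed neighborhood of $\theta_0$.*

PROOF. The ratio $f_g/f_0$ lies between $e^{-2\|g\|}$ and $e^{2\|g\|}$. With A2, this gives the moment bounds and the bound on $m-m_0$.

By A3 we may differentiate twice under the integral sign near $\theta_0$. So, on a fixed neighborhood of $(\theta_0,\xi_0)$, the functions $m$ and $F$ and their first two $x$-derivatives are bounded and depend on $g$ in a Lipschitz manner. By A3 and A4, the same holds for $f(y|x)$, $\int_{-\infty}^yzf(z|x)\,dz$, $\int z^2f(z|x)\,dz$ and their first derivatives. Since $\alpha_0$ and $f_0(\xi_0|\theta_0)$ are positive, the equations $m(\theta)=0$ and $F(\xi|\theta)=p$ have locally unique solutions, which are Lipschitz in $g$. Away from $\theta_0$, $|m_0|$ is bounded below, so A1 persists. This proves (i).

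Near $(\theta,\xi)$, (ii) is Taylor's formula. Elsewhere it holds because the left sides grow at most linearly. In (iii), A2 bounds $C$ everywhere and A3 bounds $C'$ near $\theta_0$. □

The next lemma adapts the argument of Bahadur (1966), in the martingale form used by Mukerjee (1992), to an arbitrary design.

**LEMMA 2.** *On $\{Q_n\le n^{1/10}\}$, apart from an event whose probability is $O(n^{-q})$ for every $q$,*

$$|\hat\xi_n-\xi-\bar\psi_n|\le Kn^{-2/3},\qquad|\hat f_n-f(\xi)|\le Kn^{-1/6}.$$

*Moreover, $(\hat\xi_n-\xi-\bar\psi_n)I(Q_n\le n^{1/10})=O_*(n^{-2/3})$. The indicator may be omitted if $Q_n=O_*(\log n)$.*

PROOF. Work on $\{Q_n\le n^{1/10}\}$ and let $|s|\le n^{-2/5}$. By Lemma 1, $I(Y_i\le\xi+s)-I(Y_i\le\xi)$ has conditional mean $f(\xi)s+O(s^2+d_i^2)$ and conditional variance at most $K(|s|+d_i^2)$. The variances add up to at most $Kn^{3/5}$. Apply Freedman's inequality with deviation $n^{1/3}$ on a grid of mesh at most $1/n$, and use monotonicity between grid points. Since $\hat F_n(\xi)=p-f(\xi)\bar\psi_n$, we obtain, outside an event of the stated probability,

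$$\sup_{|s|\le n^{-2/5}}|\hat F_n(\xi+s)-p-f(\xi)(s-\bar\psi_n)|\le Kn^{-2/3}.$$

The conditional means of the $\psi(Y_i)$ are $\lambda m(X_i)+O(d_i^2)$, and their average is $O(n^{-9/20})$. A second use of Freedman's inequality lets us assume $|\bar\psi_n|\le Kn^{-9/20}$. The first two assertions follow from the display.

The moment assertions follow from Hölder's inequality, because $|\hat\xi_n|\le Kn^{-1}\sum|Y_i|\le K(Q_n/n)^{1/2}+Kn^{-1}\sum|\varepsilon_i|$. □

Lemmas 3 and 4 concern the design of Theorem 2. Choose $\delta$ and $b\in(1/2,1)$ so that $a>b$ whenever $\|g\|\le\delta$. Put $\omega=c^2\sigma^2/(2a-1)$ and

$$\kappa(s)=1-as^{a-1}\int_s^1u^{-a}\,du,\qquad 0<s\le1.$$

Then $\kappa(s)=(as^{a-1}-1)/(a-1)$, or $1+\log s$ if $a=1$. Consequently

$$|\kappa(s)|\le Ks^{b-1},\qquad|\kappa'(s)|\le Ks^{-2},\qquad\int_0^1\kappa=0,\qquad\int_0^1\kappa^2=\frac1{2a-1}. \tag{6}$$

**LEMMA 3.** (i) $d_n=O_*(n^{-1/2})$.

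(ii) $\sum_{i\le n}d_i^2=\omega\log n+O_*(\sqrt{\log n})$ *and* $Q_n=\alpha^2\omega\log n+O_*(\sqrt{\log n})$.

(iii) $Z_n=n^{-1/2}\sum_{j\le n}\kappa(j/n)\varepsilon_j+O_*(n^{1/2-b})$. *In particular,* $Z_n=O_*(1)$ *and* $EZ_n^2\to\sigma^2/(2a-1)$.

PROOF. By A1 and (5), $\|d_{n+1}\|_q^2\le\{1-c/(Kn)\}^2\|d_n\|_q^2+O(n^{-2})$ for large $n$, with $K$ independent of $q$. Hence $d_n=O_*(n^{-\nu})$ for some $\nu>0$. By Lemma 1(ii),

$$(j+1)^ad_{j+1}-j^ad_j=-cj^{a-1}\varepsilon_j+O\{j^{a-2}(|d_j|+|\varepsilon_j|)+j^{a-1}d_j^2\}.$$

Summing, and using $(j/n)^a\le(j/n)^b$, we get

$$d_n=-cn^{-a}\sum_{j<n}j^{a-1}\varepsilon_j+O_*\Big(n^{-b}\Big\{1+\sum_{j<n}j^{b-1-2\nu}\Big\}\Big). \tag{7}$$

The first term is $O_*(n^{-1/2})$. Thus $\nu$ may be replaced by $\min(1/2,3\nu/2)$, and finitely many repetitions prove (i). The remainder in (7) is then $O_*(n^{-b})$. Therefore

$$S_n=\sum_{j\le n}\Big(1-aj^{a-1}\sum_{j<i\le n}i^{-a}\Big)\varepsilon_j+O_*(n^{1-b}).$$

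The $j$th coefficient differs from $\kappa(j/n)$ by at most $a/j$. With (6) and Lemma 1(iii), this proves (iii).

For (ii), sum the identity $jd_{j+1}^2-(j-1)d_j^2=d_j^2-2cd_jY_j+c^2Y_j^2/j$. By (i) and Lemma 1,

$$\sum d_jY_j=\alpha\sum d_j^2+O_*(\sqrt{\log n}),\qquad \sum Y_j^2/j=\sigma^2\log n+O_*(1).$$

Also $nd_{n+1}^2=O_*(1)$ and $Q_n=\alpha^2\sum d_j^2+O_*(1)$. □

**LEMMA 4.** $(\log k)E(\hat\lambda_k-\lambda)^2\to V(2a-1)/(a^2\sigma^2)$ *as* $k\to\infty$.

PROOF. Write $L=\log k$ and $x_i=X_i-\bar X_k=d_i-\bar d_k$, and let sums run over $i\le k$. By Lemma 3, $\bar d_k=O_*(k^{-1/2})$ and

$$\sum x_iY_i=\alpha\omega L+O_*(L^{1/2}),\qquad\sum x_i\phi(Y_i)=M+O_*(1),$$

where $M=\sum d_i\phi_i=O_*(L^{1/2})$ and $EM^2=V\omega L+O(L^{1/2})$. Since $\sum x_i=0$,

$$\tilde\lambda_k=\frac{f(\xi)}{\hat f_k}\left\{\lambda+\frac{\sum x_i\phi(Y_i)+J_k}{\sum x_iY_i}\right\},\qquad 
J_k=\frac{\sum x_i\{I(Y_i\le\xi)-I(Y_i\le\hat\xi_k)\}}{f(\xi)}.$$

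Put $s=k^{-1/2}L^{1/4}$. Let $\mathcal H$ be the event on which

$$|\hat\xi_k-\xi|\le s,\quad|\bar d_k|\le k^{-1/2}L^{1/8},\quad|\hat f_k-f(\xi)|\le Kk^{-1/6},\quad\Big|\sum x_iY_i-\alpha\omega L\Big|\le L^{3/4}.$$

Lemmas 2 and 3 give $\hat\xi_k-\xi=O_*(k^{-1/2})$, and so $P(\mathcal H^c)=O(L^{-q})$ for every $q$. On $\mathcal H$,

$$|J_k|\le K\sum(|d_i|+k^{-1/2}L^{1/8})I(|Y_i-\xi|\le s).$$

The indicators have conditional means at most $K(s+d_i^2)$. The compensator of this sum is therefore $O_*(L^{3/8})$, and its martingale part has second moment $O(L^{1/4})$. It follows that

$$\|\{\tilde\lambda_k-\lambda-M/(\alpha\omega L)\}I_{\mathcal H}\|_2=o(L^{-1/2}).$$

Projection onto $[-L,L]$ is a contraction, and it alters $\lambda+M/(\alpha\omega L)$ only with probability $O(L^{-q})$ for every $q$. Hence $\|\hat\lambda_k-\lambda-M/(\alpha\omega L)\|_2=o(L^{-1/2})$, and the required limit is $V/(\alpha^2\omega)$. □

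We turn to an arbitrary design with $R<\infty$ and construct a prior. After translating $x$ and rescaling $y$, assume $\theta_0=0$ and $\sigma_0=1$. Fix $\eta\in(0,1/3)$ and $\gamma\in(0,1)$. Let $N\to\infty$, and put $L=\log N$ and $\tau=L^{-18}$. Let $\chi$ be a $C^2$ function with $\|\chi\|<\infty$, $|\chi'|\le1$ and $\chi(y)=y$ on $[-1,1]$. Choose the following functions.

- $t_1$ is monotone and $C^2$, equals $\psi_0$ outside $[\xi_0-L^{-6},\xi_0+L^{-6}]$, and has $\|t_1\|=O(L^{12})$.
- $t_2(y)=L\chi(y/L)$.
- $t_3$ is a fixed $C^2$ function of compact support with $\operatorname{Var}_0(t_3|0)=1$ and $\operatorname{Cov}_0^2(\phi,t_3|0)\ge(1-\eta)V_0$, where $\phi$ is that of the model $f_0$. Such a function exists by density in $L^2$.
- $w(x)=\rho\chi(x/\rho)$, where $\rho>0$ is fixed below.

For $h=(u_1,u_2,u_3,v)$ with $|u_j|<\tau$ and $|v|<L^{-1/8}$, let

$$g_h(x,y)=u_1t_1(y)+u_2t_2(y)+\{u_3+vw(x)\}t_3(y).$$

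Then $\sup_h\|g_h\|\to0$. Under the prior density $\pi$, the variables $u_j/\tau$ and $vL^{1/8}$ are independent, each with density proportional to $\exp\{-1/(1-s^2)\}$ on $(-1,1)$. The first two derivatives of the logarithm of this density have all moments.

In Lemmas 5–7 and their applications, $P$ and $E$ refer to the joint law of $h$ and the data. The symbols $m,\theta,\xi,V,\operatorname{Cov}(\cdot|x)$, and so on, refer to the model $g_h$. Error terms may depend on $\eta$ and $\gamma$, but they are uniform in $h$ and in $N^\gamma\le n\le N$. By the definition of $R$,

$$EQ_n\le(R+o(1))\log n,\qquad E\sum_{i\le n}|d_i|=O(\sqrt{nL}). \tag{8}$$

Let $\partial_j$ denote differentiation in $u_j$. The derivative of a conditional mean is its conditional covariance with the derivative of $g_h$. Implicit differentiation of $m(\theta)=0$ and $F(\xi|\theta)=p$ gives

$$\partial_j\theta=-\operatorname{Cov}(Y,t_j|\theta)/\alpha,\qquad\partial_j\xi=\operatorname{Cov}(\phi,t_j|\theta),\qquad\partial_v\xi=w(\theta)\operatorname{Cov}(\phi,t_3|\theta). \tag{9}$$

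At $h=(0,0,0,v)$ the response law at $x=0$ is $f_0(\cdot|0)$, so the root is 0. By (9), $\theta=O(\tau)$ for all $h$, and hence $w(\theta)=\theta$.

Let $\lambda(v)$ and $r(v)$ be the values of $\lambda$ and $\operatorname{Cov}(\phi,t_3|\theta)/\alpha$ at $(0,0,0,v)$. Put $t=t_1-\lambda(v)t_2$ and $r=r(0)$. The $u_j$ change $g_h$ by $O(L^{-6})$ in norm. Lemma 1 and A2 therefore give

$$\int\{(t-\phi)^2+(t_2-y)^2\}f(y|\theta)\,dy=O(L^{-6}), \tag{10}$$

$$\operatorname{Cov}(\phi,t_3|\theta)/\alpha=r(v)+O(L^{-3})=r+o(1),\qquad\alpha_0^2r^2\ge(1-\eta)V_0. \tag{11}$$

We fix $\rho$ so small that, for large $N$ and all $x$,

$$\{w(x)-\theta\}^2\operatorname{Var}_0(t_3|x)\le(1+\eta)m^2(x)/\alpha_0^2. \tag{12}$$

For $|x-\theta|\le\sqrt\rho$ this follows from Lemma 1 and $|w'|\le1$. For the other $x$, the left side is at most $K\rho^2\le K\rho\,m^2(x)$, with constants independent of $\rho$.

The rules for choosing the settings do not involve $h$. Thus, relative to Lebesgue measure and the law of the data under $f_0$, the joint log density of $h$ and the data in $\mathscr F_n$ is

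$$\Lambda=\Lambda_n=\log\pi(h)+\sum_{i\le n}\log(f_{g_h}/f_0)(Y_i|X_i).$$

Let $D$ be a linear combination of the $\partial_j$ and $\partial_v$. Suppose its coefficients are bounded and depend only on the data and on coordinates in which $D$ does not differentiate. For the functions $G$ used below, integration by parts gives

$$E(G\,D\Lambda)=-E(DG),\qquad E(D\Lambda)^2=-E(D^2\Lambda). \tag{13}$$

There are no boundary terms, since $\pi$ vanishes to infinite order. This is the identity behind the van Trees inequality and its weighted forms; see Bobrovsky, Mayer-Wolf and Zakai (1987) and Gill and Levit (1995). We first use it with

$$D=\partial_1-\lambda(v)\partial_2,\qquad W_n=D\Lambda_n/n.$$

**LEMMA 5.** *We have*

$$\Big\|W_n-n^{-1}\sum_{i\le n}\phi_i\Big\|_2+\|n^{-1}\partial_2\Lambda_n-\bar\varepsilon_n\|_2=O(L^{-3}n^{-1/2}). \tag{14}$$

*Uniformly over square integrable $T_n$,*

$$nE(T_n-\xi)^2=EV+nE(T_n-\xi-W_n)^2+O(L^{-3}).$$

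PROOF. The variable $D\Lambda-\sum\phi_i$ is the sum of $D\log\pi$, which is $O_*(1/\tau)$, and, given $h$, a martingale. The conditional variances of this martingale are $\operatorname{Var}(t-\phi|X_i)\le K(L^{-6}+|d_i|)$, by (10) and Lemma 1(iii). The same argument applies to $\partial_2\Lambda-\sum\varepsilon_i$. Now (8) gives (14), and also $nEW_n^2=EV+O(L^{-3})$.

By (9), (10) and (13), $nE\{(T_n-\xi)W_n\}=E\operatorname{Cov}(\phi,t|\theta)=EV+O(L^{-3})$. Expanding the square completes the proof. □

The second-order term comes from a direction that depends on the data. It changes the slope of the perturbation while keeping its value at the average setting fixed.

**LEMMA 6.** *Uniformly over square integrable $T_n$,*

$$nE(T_n-\xi-W_n)^2\ge(1-3\eta)V_0\,E\frac{Z_n^2}{Q_n+L^{4/5}}-o(1/L).$$

PROOF. Write $w_i=w(X_i)$, and let $\bar w$ be their average over $i\le n$. We have $\sum(w_i-\bar w)^2\le\sum d_i^2\le KQ_n$. So, for any $C$ as in Lemma 1(iii),

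$$\Big|\sum(w_i-\bar w)C(X_i)\Big|=\Big|\sum(w_i-\bar w)\{C(X_i)-C(\theta)\}\Big|\le KQ_n. \tag{15}$$

Define the following functions of the data:

$$\hat I=\sum(w_i-\bar w)^2\operatorname{Var}_0(t_3|X_i),\qquad\mathcal A=\{|Z_n|\le L^2,\ |\bar w|\le L^{1/8}\tau\},\qquad\beta=-\frac{r\bar Y_nI_{\mathcal A}}{\hat I+L^{3/4}}.$$

Then $|\beta|\le KL^{5/4}n^{-1/2}$. Let

$$W'=\beta(\partial_v-\bar w\partial_3)\Lambda,\qquad B=E\{Z_n^2I_{\mathcal A}/(\hat I+L^{3/4})\}.$$

We evaluate three expectations. First, by (9) and (13),

$$E\{(T_n-\xi)W'\}=E\{\beta(\theta-\bar w)\operatorname{Cov}(\phi,t_3|\theta)\}.$$

Since $w_i-\theta=m(X_i)/\alpha+O(d_i^2)$, we have $\theta-\bar w=(\bar\varepsilon_n-\bar Y_n)/\alpha+O(Q_n/n)$. By (11) and (14), the contribution of $\bar\varepsilon_n$ is

$$n^{-1}E\{\beta r(v)\partial_2\Lambda\}+O(L^{-7/4}/n).$$

The last expectation vanishes by (13), because $\beta r(v)$ does not depend on $u_2$. By (8), the term $O(Q_n/n)$ contributes $O(L^{9/4}n^{-3/2})$. Hence

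$$nE\{(T_n-\xi)W'\}=(r^2+o(1))B+o(1/L). \tag{16}$$

Second, $\pi$ is a product density, so (13) and (15) give

$$nE(W_nW')=-E(DW')=E\Big\{\beta\sum(w_i-\bar w)\operatorname{Cov}(t,t_3|X_i)\Big\}=o(1/L). \tag{17}$$

Third, by (13),

$$EW'^2=E\Big[\beta^2\Big\{\sum(w_i-\bar w)^2\operatorname{Var}(t_3|X_i)+\Pi\Big\}\Big],\qquad\Pi=-(\partial_v^2+\bar w^2\partial_3^2)\log\pi.$$

The sum is at most $e^{2\|g_h\|}\hat I$. Also $\Pi I_{\mathcal A}=O_*(L^{1/4})$, so $E\{|\Pi|I_{\mathcal A}I(|\Pi|>L^{3/4})\}=O(L^{-q})$ for every $q$. Thus

$$nEW'^2\le(r^2+o(1))B+o(1/L). \tag{18}$$

Apply $G^2\ge2GW'-W'^2$ with $G=T_n-\xi-W_n$. Then (16)–(18) yield

$$nE(T_n-\xi-W_n)^2\ge(r^2-o(1))B-o(1/L). \tag{19}$$

It remains to bound $B$. The event $\mathcal G=\{Q_n\le L^3,\ |Z_n|\le L^2\}$ is contained in $\mathcal A$ for large $N$, because $|\bar w-\theta|\le K(Q_n/n)^{1/2}$. Note that

$$(w_i-\bar w)^2\le(w_i-\theta)^2-2(\bar w-\theta)(w_i-\bar w).$$

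By (12) and (15), $\hat I\le(1+\eta)Q_n/\alpha_0^2+KQ_n^{3/2}n^{-1/2}$. So, on $\mathcal G$,

$$\hat I+L^{3/4}\le(1+\eta)(Q_n+L^{4/5})/\alpha_0^2 .$$

Finally, $|Z_n|\le Q_n^{1/2}+n^{1/2}|\bar\varepsilon_n|$ and $n^{1/2}\bar\varepsilon_n=O_*(1)$. Hence $P(\mathcal G^c)=O(L^{-2})$ and $Z_n^2/(Q_n+L^{4/5})=O_*(1)$. By Hölder's inequality, $\mathcal G^c$ contributes $o(1/L)$ to the mean of this ratio. The lemma now follows from (11) and (19). □

The last lemma shows what it costs to keep $Z_n$ small over a long period. Let $H(u)=\sqrt{1+u}-\sqrt u$ for $u\ge0$. This function is convex and decreasing, and $H(0)=1$.

**LEMMA 7.** *Let $N^\gamma\le n_1<n_2\le N$ be nonrandom, and let sums run over $n_1<i\le n_2$. Put*

$$\ell=\sum i^{-1},\qquad z=\Big(\ell^{-1}\sum Z_{i-1}^2/i\Big)^{1/2}.$$

*Suppose that, for all large $N$, $\ell\ge\gamma L$ and $E(Q_{n_2}-Q_{n_1})\le R'\ell$, where $R'$ is a constant. Then $R'\ge1$ and*

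$$E\min(z,1)\ge H(R'-1)-o(1).$$

PROOF. Let $\mu_i=E(Y_i|\mathscr F_{i-1})$, where the conditioning does not include $h$, and put $G_i=\mu_i-m(X_i)$. Then $Em^2(X_i)=E\mu_i^2+EG_i^2$. By (10), (13) and Lemma 1(iii),

$$E(G_i\,\partial_2\Lambda_{i-1})=E\operatorname{Cov}(Y,t_2|X_i)\ge1-o(1)-KE|d_i|.$$

By (8) and (14), $E(\partial_2\Lambda_{i-1})^2=(1+o(1))i$. Expanding $E(G_i-\partial_2\Lambda_{i-1}/i)^2\ge0$ gives

$$EG_i^2\ge\{1-o(1)-KE|d_i|\}/i.$$

Moreover, $\sum E|d_i|/i\le K(L/n_1)^{1/2}\to0$. Thus $U=\ell^{-1}\sum\mu_i^2$ satisfies

$$0\le EU\le R'-1+o(1), \tag{20}$$

and in particular $R'\ge1$.

Now work on $\{z\le1\}$. Consider a final stretch of indices whose weights $1/i$ add up to between $\sqrt\ell$ and $\sqrt\ell+1$. Averaging over this stretch gives a random index $j$ with $Z_j^2\le\sqrt\ell$ and $\sum_{j<i\le n_2}i^{-1}\le\sqrt\ell+1$. Sum the identity

$$Y_i^2/i=Z_i^2-Z_{i-1}^2+Z_{i-1}^2/i-2S_{i-1}Y_i/i$$

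over $n_1<i\le j$. By the Cauchy–Schwarz inequality,

$$\sum_{n_1<i\le j}\frac{Y_i^2}{i}\le\sqrt\ell+\ell z^2+2\ell z\sqrt U+2\max_{k\le n_2}\Big|\sum_{n_1<i\le k}\frac{S_{i-1}(Y_i-\mu_i)}{i}\Big|. \tag{21}$$

By Lemma 1(i), $\operatorname{Var}(Y_i|\mathscr F_{i-1})\le K$. Stop the martingale in (21) just before the predictable sum of the $Z_{i-1}^2/i$ exceeds $\ell$. Doob's inequality then shows that the maximum is $O_P(\sqrt\ell)$ on $\{z\le1\}$.

For the left side, use $Y_i^2\ge\varepsilon_i^2+2\varepsilon_im(X_i)$. Given $h$, the variables

$$\{\varepsilon_i^2+2\varepsilon_im(X_i)-\operatorname{Var}(Y|X_i)\}/i$$

are martingale differences. Their second moments under $P$ add up to $o(1)$, so their partial sums are uniformly $o_P(1)$. Also $\operatorname{Var}(Y|X_i)\ge1-o(1)-K|d_i|$. The left side of (21) is therefore at least $\ell(1-o_P(1))$.

We have shown that $(z+\sqrt U)^2\ge1+U-o_P(1)$ on $\{z\le1\}$. Since $H\le1$, it follows that $\min(z,1)\ge H(U)-o_P(1)$ on the whole sample space. Both variables are bounded, so Jensen's inequality and (20) finish the proof. □

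PROOF OF THEOREM 1. We may assume $R<\infty$. Put $R'=R+\eta$, and choose an integer $J$ with $R'\{1-(1-\eta)^J\}>R$. The points $\lfloor N^{(1-\eta)^j}\rfloor$, $0\le j\le J$, determine $J$ blocks of indices. Their weights $\ell$ add up to $\{1-(1-\eta)^J+o(1)\}L$. By (8), for each large $N$ one of the blocks $(n_1,n_2]$ satisfies

$$E(Q_{n_2}-Q_{n_1})\le R'\ell.$$

Lemma 7 applies to this block with $\gamma=\eta(1-\eta)^J/2$. Hence $R+\eta\ge1$ for every $\eta$, and so $R\ge1$.

Suppose that $\Delta(T)<\Delta'<\infty$. Then $nE(T_n-\xi)^2-EV\le(\Delta'V_0+o(1))/\log n$, uniformly in $N^\gamma\le n\le N$. By Lemmas 5 and 6,

$$(1-3\eta)E\frac{Z_n^2}{Q_n+L^{4/5}}\le\frac{\Delta'+o(1)}{\log n}.$$

In particular $\Delta'\ge0$. Average over $n=i-1$, $n_1<i\le n_2$, with weights $1/(i\ell)$. Since $Q_n$ is nondecreasing,

$$\frac{\Delta'+o(1)}{(1-3\eta)\log n_1}\ge E\frac{z^2}{Q_{n_2}+L^{4/5}}\ge\frac{(Ez)^2}{EQ_{n_2}+L^{4/5}}\ge\frac{H^2(R+\eta-1)-o(1)}{(R+o(1))\log n_2}.$$

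Here $\log n_1/\log n_2\to1-\eta$. Letting $N\to\infty$ and then $\eta\downarrow0$ gives $\Delta'\ge H^2(R-1)/R$, which is the right side of (3). □

PROOF OF THEOREM 2. We first work under a fixed $g$. The assertion about the cost follows from Lemma 3(ii).

Call a term *negligible* if it is $O_*((\log n)^{-q})$ for every $q$. With $k$ as in (2), all positive powers of $k/n$ and of $1/k$ are negligible, while $\log k\sim\log n$. By Lemmas 1–3,

$$n^{1/2}(T_n^*-\xi)=n^{-1/2}\sum_{j\le n}\phi_j-(\hat\lambda_k-\lambda)Z_n+O_*(n^{-1/6}).$$

Insert the expansion of $Z_n$ from Lemma 3(iii). By (6), the indices $j\le k$ contribute $O_*((k/n)^{b-1/2}\log n)$. So, apart from a negligible term, $n^{1/2}(T_n^*-\xi)$ equals

$$n^{-1/2}\sum_{k<j\le n}\{\phi_j-(\hat\lambda_k-\lambda)\kappa(j/n)\varepsilon_j\}.$$

The summands are martingale differences, because $\hat\lambda_k$ is $\mathscr F_k$-measurable. By Lemmas 1(iii) and 3(i), the second moment differs negligibly from

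$$\frac1n\sum_{k<j\le n}\big\{V-2\kappa(j/n)\operatorname{Cov}(\phi,Y|\theta)E(\hat\lambda_k-\lambda)+\kappa^2(j/n)\sigma^2E(\hat\lambda_k-\lambda)^2\big\}.$$

By (6), these Riemann sums differ from the integrals over $(0,1)$ by $O\{(k/n)^{2b-1}+n^{-1}(n/k)^3\}$, which is negligible. The cross term disappears because $\int\kappa=0$. Thus

$$nE(T_n^*-\xi)^2=V+\frac{\sigma^2}{2a-1}E(\hat\lambda_k-\lambda)^2+o(1/\log n). \tag{22}$$

Lemma 4 now gives (4). By continuity in $g$, $R=a_0^2/(2a_0-1)$ and $\Delta(T^*)=a_0^{-2}$. Since $1-1/R=(1-1/a_0)^2$, equality holds in (3) for $a_0\ge1$.

For the last assertion, return to the prior and take $n=N$. By Lemma 3, $Q_N/L\to R$ in probability, the $Z_N^2$ are uniformly integrable, and $EZ_N^2\to1/(2a_0-1)$. Lemmas 5 and 6 give, for any estimator,

$$\liminf_N L\{NE(T_N-\xi)^2-EV\}\ge\frac{(1-3\eta)V_0}{R(2a_0-1)}=\frac{(1-3\eta)V_0}{a_0^2}.$$

For each $\delta>0$ the prior is eventually supported in $\{\|g\|\le\delta\}$, and $EV\to V_0$. Let $\eta\downarrow0$. □

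The same lemmas give the best possible performance of the uncorrected sample quantile, which is Mukerjee's estimator with all $n$ responses retained. Unless $\lambda_0=0$, its loss is of the first order.

**THEOREM 3.** *Assume* A1–A4.

(i) *For every design with $R<\infty$,*

$$\operatorname{LS}\,nE(\hat\xi_n-\xi)^2\ge V_0+\lambda_0^2\sigma_0^2\big(\sqrt R-\sqrt{R-1}\big)^2 .$$

(ii) *For the design of Theorem 2, $nE(\hat\xi_n-\xi)^2\to V+\lambda^2\sigma^2/(2a-1)$, uniformly for small $\|g\|$. Hence equality holds in* (i) *when $a_0\ge1$.*

PROOF. The derivation of (22) remains valid with 0 in place of $\hat\lambda_k$. For $a_0\ge1$ we have $(\sqrt R-\sqrt{R-1})^2=1/(2a_0-1)$. This proves (ii).

For (i), use the prior and the block from the proof of Theorem 1. If $\lambda_0=0$, Lemma 5 suffices, so assume $\lambda_0\ne0$. The event $\mathcal E=\{Q_N\le L^3\}$ has probability tending to 1. Since $\bar\psi_n=n^{-1}\sum_{i\le n}\phi_i+\lambda\bar Y_n+O(Q_n/n)$, Lemma 2 and (14) give

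$$\|\{n^{1/2}(\hat\xi_n-\xi-W_n)-\lambda Z_n\}I_{\mathcal E}\|_2\to0$$

uniformly in $n$. Average $nE(\hat\xi_n-\xi-W_n)^2$ over the block with the same weights as before. By Minkowski's inequality and Lemma 7, the square root of this average is at least

$$(|\lambda_0|-o(1))\|zI_{\mathcal E}\|_2-o(1)\ge|\lambda_0|H(R+\eta-1)-o(1).$$

Apply Lemma 5, let $\eta\downarrow0$, and undo the scaling $\sigma_0=1$. □

## 3. Concluding remarks.

1. In the language of Hodges and Lehmann (1970), (4) describes a loss of about $n/(a^2\log n)$ observations relative to the risk $V/n$. A design with the least possible cost, $R=1$, must have $\Delta\ge1$. Doubling the gain from $a=1$ to $a=2$ raises the cost by one third and removes three quarters of this loss.

2. No estimate of $\alpha$ is needed to attain (3). Every $c\ge1/\alpha_0$ gives a point of the optimal curve, although which point it gives depends on $\alpha_0$. A value $a\in(1/2,1)$ is never optimal, because $a/(2a-1)$ has the same cost constant and a smaller deficiency constant.

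3. The variance $V$ can be smaller than $p(1-p)/f^2(\xi)$, the asymptotic variance of the sample quantile of observations taken at $\theta$. The reason is that the mean response at $\theta$ is known to be zero. With additive normal errors of constant variance, $\lambda=1$ and $V=p(1-p)/f^2(\xi)-\sigma^2$. In that model Theorem 3(ii) shows that even the uncorrected sample quantile matches this benchmark at $a=1$ and beats it for $a>1$.

4. Theorems 1 and 3(i) concern designs that run indefinitely at logarithmic cost, and they bound an upper limit in $n$. They do not exclude a smaller risk at one sample size announced in advance, or under a cost of larger order. Our smoothness and moment assumptions are stronger than Mukerjee's, since we expand the mean squared error to second order.
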